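# On the inner-product complexity of residual-based Kaczmarz methods for matrix equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the matrix equation $AX=B$ with $p$ right-hand sides, where $A$ has $h$ large and $s$ small outlying singular values and the remaining ones lie within a factor $\kappa$. We consider all adaptive randomized methods that, in exact arithmetic, combine rows of $A$, take inner products, and sample rows according to squared residuals. Only inner products and samples are charged. For $m\times m$ matrices with singular values in $[1,m^3]$, and for $m,\kappa$ above an absolute constant, the optimal worst-case cost of halving the mean-square error is
$$\min\{m^2,\ h^2+m\kappa(p+s)\}$$
up to a factor $O(\log^2m)$. Thus a small singular value is as expensive as one more right-hand side, while $\sqrt m$ large ones are essentially free. The upper bound is attained by a residual-based block Kaczmarz method with adaptive momentum. Its extended version solves inconsistent equations of any rank.

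## 1 Introduction

This paper is concerned with the matrix equation
$$AX=B,\qquad A\in\mathbb R^{m\times n},\quad B\in\mathbb R^{m\times p},\tag{1}$$
and its minimum-norm least-squares solution $X_*=A^+B$. Let $\sigma_1\ge\dots\ge\sigma_r$ be the nonzero singular values of $A$.

The bounds for the randomized Kaczmarz method [1] and its extended version [2] are governed by $\|A\|_F^2/\sigma_r^2$. Bao, Li, Xing, Li and Wang [3] recently proposed the DREK and MDREK methods for (1). These draw rows and columns with probabilities proportional to squared residuals, and MDREK adds Nesterov momentum. The experiments in [3] show a gain. The bounds, however, retain $\|A\|_F^2/\sigma_r^2$, do not involve $p$, and deteriorate as the momentum grows. This leaves open how much can be gained from residual-based sampling, from momentum, and from treating the right-hand sides together.

Several partial answers are known. Tuned momentum gives the iteration scale $\sqrt m\|A\|_F/\sigma_r$ [4, 5]. Block Kaczmarz methods and recursive preconditioning remove the influence of large outlying singular values [6, 7, 8], but their bounds remain polynomial in $1/\sigma_r$. Small singular values can be handled when an approximate kernel is supplied [9]. The block conjugate gradient method [10] handles both ends of the spectrum, using full products with $A$.

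On the side of lower bounds, Braverman et al. [11] and Dereziński, Epperly and Meyer [12] count matrix-vector products. In that model each large outlier costs a full product [12]. Such bounds do not constrain Kaczmarz methods, which change the iterate after every row. Dorn et al. [13] recently obtained lower bounds for adaptive scalar queries to a quadratic function, using an exact trace identity on affine slices of the Wishart law.

We obtain nearly matching upper and lower bounds in terms of the trimmed condition number
$$\kappa_{h,s}=\sigma_{h+1}/\sigma_{r-s},\qquad h+s<r .$$

* **Upper bound (Theorem 1, Corollary 1).** For every $A$ and $B$, a residual-based extended Kaczmarz method with momentum reaches relative mean-square error $\varepsilon$ after sampling $O(r\kappa_{h,s}L)$ rows and columns. It carries $O((s+1)L)$ auxiliary columns. It needs an iteration budget and a lower bound $\underline\sigma\le\sigma_r$, and $L$ is logarithmic in $p+s$, $1/\varepsilon$ and $\|A\|_F/\underline\sigma$.
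* **Lower bound (Theorem 2).** Let $m$ and $\kappa$ exceed an absolute constant. On $m\times m$ matrices with singular values in $[1,m^3]$ and $\kappa_{h,s}\le\kappa$, every row-action method that halves the mean-square error has worst-case cost $\Omega(\min\{m^2,h^2+m\kappa(p+s)\})$. This allows any momentum, block size and memory, and is sharp up to $O(\log^2m)$.

The main new term is $m\kappa s$: small outliers multiply the cost, whereas large ones only add to it. To prove it, we attach many nearly dependent groups of rows to one Wishart matrix, so that a single trace identity of the kind used in [13] controls all groups at once. We claim no novelty for the case $p=1$, $h=s=0$.

The algorithm uses three older ideas:

* a randomized range finder [14] as a subspace constraint [15];
* Nemirovski's acceleration by minimization over a small subspace (see [16]);
* relaxation on the homogeneous equation to expose slow modes [17].

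Our analysis combines them through the second moments of squared-residual sampling and a symmetry between true and auxiliary columns.

The cost is made precise in Definition 1. It does not charge for linear combinations or scalar work, which strengthens the lower bound but means that the upper bound is not a flop count. Flops are discussed in Remark 1. The lower bound does not cover entrywise access to $A$, or methods that mix row and column information.

We use the following notation. $M_{i,:}$, $R(M)$, $M^+$, $\|M\|_2$ and $\|M\|_F$ are the $i$th row, range, pseudoinverse, spectral norm and Frobenius norm of $M$, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. $P_M$ is the orthogonal projector onto $R(M)$, and $\tau_j(M)=\sum_{i>j}\sigma_i(M)^2$. For $H\succeq0$ we put $\|M\|_H^2=\operatorname{tr}(M^THM)$. A Gaussian matrix has independent $N(0,1)$ entries.

Section 2 presents the methods and their convergence. Section 3 proves the lower bound, Section 4 gives examples, and Section 5 concludes.

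## 2 Residual-based Kaczmarz methods with momentum and deflation

**Definition 1.** A *row-action method* is given $B$ and learns about $A$ only through the following operations, chosen adaptively and possibly at random.

* *Inner product* (cost 1): choose $v,w\in\mathbb R^m$ and receive $\langle A^Tv,A^Tw\rangle$.
* *Residual sample* (cost $\lceil\log_2m\rceil$): choose matrices $C,W$ and, with $R=C-AA^TW$, receive an index $i$ with probability $\|R_{i,:}\|_2^2/\|R\|_F^2$, or the message that $R=0$.

It outputs a matrix $W$, which represents $X=A^TW$.

This class contains the randomized, block and accelerated Kaczmarz methods, and block conjugate gradients for $AA^TW=B$. It also contains the row iteration of DREK and MDREK on a consistent equation, started at zero.

Fix integers $h,s\ge0$ with $h+s<r$, and put
$$b=2h+5,\qquad t=3s+7,\qquad \mathcal N=\frac{\sqrt{(r+b)\,\big(b\sigma_{h+1}^2+\tau_h(A)\big)}}{\sigma_{r-s}} .$$
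Then $b\le\mathcal N\le(r+b)\kappa_{h,s}\le6r\kappa_{h,s}$. Algorithm 1 is the inner iteration and Algorithm 2 is the complete method.

---

**Algorithm 1.** Residual-based block Kaczmarz method with momentum for a consistent equation $AX=C$

**Input:** $A$, $C$, an integer $T$, and $X$ with columns in $R(A^T)$.

1. Draw a Gaussian $\Omega\in\mathbb R^{m\times b}$ and set $P=P_{A^T\Omega}$.
2. Set $X^{(0)}=X+(\Omega^TA)^+\Omega^T(C-AX)$ and $S_0=0$.
3. **For** $k=0$ to $T-1$ **do**
   * With $R=C-AX^{(k)}$, select $i_1,\dots,i_b$ independently with $\Pr(\text{row}=i)=\|R_{i,:}\|_2^2/\|R\|_F^2$.
   * Compute $G_k=\dfrac1b(I-P)\displaystyle\sum_{j=1}^b\frac{A_{i_j,:}^TR_{i_j,:}}{\|R_{i_j,:}\|_2^2}$. If $R=0$, take $G_k=0$.
   * Draw a Gaussian $g\in\mathbb R^m$, and set $\nu_k=\|g^TR\|_2^2$ and $S_{k+1}=S_k+\nu_kG_k$.
   * Compute $X^{(k+1)}=X^{(k)}+\alpha_kG_k+\beta_kS_{k+1}+\gamma_k(X^{(k)}-X^{(0)})$, with the scalars that minimize $\|X^{(k+1)}-A^+C\|_F$.

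**Output:** $X^{(k)}$ for an independent uniform $k\in\{0,\dots,T-1\}$.

---

**Algorithm 2.** Deflated method for a consistent equation $AX=B$

**Input:** $A$, $B$, integers $T,L\ge1$, and $0<\underline\sigma\le\sigma_r$.

1. Set $q=p+Lt$, $C=[B,0]\in\mathbb R^{m\times q}$ and $\omega=\|B\|_F/\underline\sigma^2$.
2. Set $X=\omega A^T\Gamma$ with a Gaussian $\Gamma\in\mathbb R^{m\times q}$.
3. **Repeat** $L$ times:
   * Replace $X$ by the output of Algorithm 1.
   * Let $D$ be the last $t$ columns of $X$. Delete the last $t$ columns of $X$ and of $C$.
   * Replace $X$ by $X+P_D(A^+C-X)$.

**Output:** $X\in\mathbb R^{n\times p}$.

---

Neither algorithm needs to know $A^+C$. Every iterate and search direction has the form $A^TW$ with known $W$, and
$$(A^TW)^TA^+C=W^TC .$$
Hence the three scalars solve a known $3\times3$ system, and the last step of Algorithm 2 is a known $t\times t$ system.

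Steps 1 and 2 of Algorithm 1 take $O(b^2+bq)$ inner products. Each pass through its loop takes $b$ samples and $O(bq)$ inner products. A deflation takes $O(tq)$. So Algorithm 2 is a row-action method of cost
$$O\big(L\,[\,b^2+(bT+t)(q+\log m)\,]\big).\tag{2}$$

We need two lemmas for the convergence analysis.

**Lemma 1** ([14], Theorem 10.5 and its proof, Theorem 10.6, Proposition 10.2). *Let $j\ge2$ and $l\ge j+2$. For any matrix $M$ and a Gaussian $\Omega$ with $l$ columns,*
$$\mathbb E\|(I-P_{M\Omega})M\|_F^2\le\Big(1+\frac j{l-j-1}\Big)\tau_j(M),$$
$$\mathbb E\|(I-P_{M\Omega})M\|_2\le\Big(1+\sqrt{\frac j{l-j-1}}\Big)\sigma_{j+1}(M)+\frac{e\sqrt l}{l-j}\sqrt{\tau_j(M)} .$$
*A Gaussian $\Gamma\in\mathbb R^{j\times l}$ satisfies $\mathbb E\|\Gamma^+\|_2\le e\sqrt l/(l-j)$.*

If $l$ exceeds the rank of $M$, the first two left-hand sides vanish, so no upper restriction on $l$ is needed.

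**Lemma 2.** *Let $T\ge152\,\mathcal N/b$. The errors $E_{\rm in}$ and $E_{\rm out}$ of the input and output of Algorithm 1, relative to $A^+C$, satisfy $\|E_{\rm out}\|_F\le\|E_{\rm in}\|_F$ and*
$$\mathbb E\,\tau_s(E_{\rm out})\le\tfrac13\|E_{\rm in}\|_F^2 .$$

*Proof.* First fix $\Omega$, and put
$$\tilde A=A(I-P),\qquad H=\tilde A^T\tilde A,\qquad \Lambda=\|\tilde A\|_2^2+\|\tilde A\|_F^2/b .$$
Let $E_k=A^+C-X^{(k)}$, so that $E_0=(I-P)E_{\rm in}$. The columns of $E_k$, $G_k$ and $S_k$ lie in $R(H)=R(A^T)\cap R(P)^\perp$. Hence the residual at step $k$ is $R=\tilde AE_k$. Write $\rho_k=\|R\|_F^2$. If $\Lambda=0$, then $E_0=0$ and there is nothing to prove.

The minimization makes $\|E_k\|_F$ nonincreasing. Its optimality conditions give
$$\langle E_k,S_k\rangle=0,\qquad \langle E_k,E_0\rangle=\|E_k\|_F^2 .\tag{3}$$

Let $\mathbb E_k$ denote expectation conditional on the first $k$ steps, and suppose $\rho_k>0$. The sampling probabilities cancel the denominators in $G_k$. Therefore
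$$\langle E_k,G_k\rangle=1,\qquad \mathbb E_kG_k=HE_k/\rho_k,$$
and for every $M\succeq0$,
$$\mathbb E_k\|G_k\|_M^2\le\frac{\|\tilde A^TR\|_M^2}{\rho_k^2}+\frac{\operatorname{tr}(MH)}{b\rho_k}.\tag{4}$$

Taking $M=I$ gives $\mathbb E_k\|G_k\|_F^2\le\Lambda/\rho_k$. A line search along $G_k$ alone reduces $\|E_k\|_F^2$ by $1/\|G_k\|_F^2$. By Jensen's inequality the expected reduction is at least $\rho_k/\Lambda$, which also holds when $\rho_k=0$. Summing yields
$$\sum_{k<T}\mathbb E\rho_k\le\Lambda\|E_0\|_F^2 .\tag{5}$$

Taking $M=H^+$ in (4) gives $\mathbb E_k\|G_k\|_{H^+}^2\le(1+r/b)/\rho_k$. The number $\nu_k$ is conditionally independent of $G_k$, with $\mathbb E_k\nu_k=\rho_k$ and $\mathbb E_k\nu_k^2\le3\rho_k^2$. Thus $\mathbb E_k[\nu_kG_k]=HE_k$, and
$$\mathbb E_k\|S_{k+1}\|_{H^+}^2\le\|S_k\|_{H^+}^2+2\langle S_k,E_k\rangle+3(1+r/b)\rho_k .$$
Both statements are trivial when $\rho_k=0$. By (3) and (5),
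$$\mathbb E\|S_T\|_{H^+}^2\le3(1+r/b)\Lambda\|E_0\|_F^2 .\tag{6}$$

Let $\Pi$ be the spectral projector of $H$ for the interval $(0,\sigma_{r-s}^2)$. On $R(H)\subseteq R(A^T)$ we have $x^THx=\|Ax\|_2^2$, so $\Pi$ has rank at most $s$ by the min-max principle. Put $F=(I-\Pi)E_0$. Then $\|F\|_{H^+}\le\|E_0\|_F/\sigma_{r-s}$, and the Cauchy–Schwarz inequality with (6) gives
$$\sum_{k<T}\mathbb E\langle E_k,F\rangle=\mathbb E\langle S_T,H^+F\rangle\le\frac{\sqrt{3(1+r/b)\Lambda}}{\sigma_{r-s}}\,\|E_0\|_F^2 .\tag{7}$$
By the Eckart–Young theorem and (3),
$$\tau_s(E_k)\le\|E_k\|_F^2-\|\Pi E_k\|_F^2=\langle E_k,F\rangle+\langle\Pi E_k,\Pi E_0\rangle-\|\Pi E_k\|_F^2\le\langle E_k,F\rangle+\tfrac14\|E_0\|_F^2 .\tag{8}$$

It remains to average over $\Omega$. Lemma 1 with $M=A^T$, $j=h+2$ and $l=b$ gives
$$\mathbb E\sqrt\Lambda\le2\sigma_{h+1}+(2e+\sqrt2)\sqrt{\tau_h(A)/b}\le\sqrt{53}\,\sqrt{\sigma_{h+1}^2+\tau_h(A)/b}.$$
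Average (8) over $k$, and use (7) and $\|E_0\|_F\le\|E_{\rm in}\|_F$. We obtain
$$\mathbb E\,\tau_s(E_{\rm out})\le\Big(\frac14+\frac{\sqrt{159}\,\mathcal N}{bT}\Big)\|E_{\rm in}\|_F^2\le\frac13\|E_{\rm in}\|_F^2 .\qquad\square$$

Lemma 2 says that the error contracts apart from a matrix of rank $s$. The auxiliary columns serve to find and remove that matrix.

**Theorem 1.** *Let (1) be consistent, let $T\ge152\,\mathcal N/b$, and put $\chi=\|A\|_F/\underline\sigma$. The output of Algorithm 2 satisfies*
$$\mathbb E\|X-X_*\|_F^2\le\eta\,\|X_*\|_F^2,\qquad \eta=3q\chi^4\,2^{-L/2}.$$
*With the smallest admissible $T$, it samples at most $153\,\mathcal NL$ rows.*

*Proof.* The evolution of the error $E=A^+C-X$ depends on $B$ only through the initial error. Indeed, the residual is $AE$, the minimizations concern $\|E\|_F$, and $-D$ consists of the last $t$ columns of $E$. No step increases $\|E\|_F$.

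*Step 1: a centered initial error.* Suppose that the initial error is $E_{\rm init}=-\omega A^T\Gamma$, and write $\mathbb E^\circ$ for expectation in this case. Call a random matrix *invariant* if its law is unchanged under right multiplication by orthogonal matrices. Then $E_{\rm init}$ is invariant.

Algorithm 1 preserves invariance. Replacing $E$ by $EO$ leaves the sampling probabilities and $\nu_k$ unchanged, and multiplies $G_k$, $S_k$ and $E_k$ by $O$. Deflation maps $E=[E',-D]$ to $(I-P_D)E'$. It also preserves invariance, as one sees by applying $\operatorname{diag}(O,I_t)$ to $E$.

If $E$ is invariant, then $E$ has the same law as $EO$ for an independent Haar matrix $O$. The last $t$ columns of $O$ span a uniformly distributed subspace, as do the columns of a Gaussian $\Omega'$ with $t$ columns. Lemma 1 with $j=s+2$ and $l=t$ therefore gives
$$\mathbb E^\circ\|(I-P_D)E'\|_F^2=\mathbb E^\circ\|(I-P_{E\Omega'})E\|_F^2\le\tfrac32\,\mathbb E^\circ\tau_s(E).$$
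Together with Lemma 2, this shows that each round halves the mean-square error. The final error thus satisfies
$$\mathbb E^\circ\|E_{\rm fin}\|_F^2\le2^{-L}q\,\omega^2\|A\|_F^2 .\tag{9}$$

*Step 2: the actual initial error.* It equals $-\omega A^T(\Gamma-V)$, where $V=[(AA^T)^+B,0]/\omega$ and $\|V\|_F\le1$. (The case $B=0$ is trivial.) The law of $\Gamma-V$ has density
$$\ell=\exp\big(-\langle V,\Gamma\rangle-\|V\|_F^2/2\big)$$
with respect to that of $\Gamma$. Since $e^{-\|V\|_F^2}\ell^2$ is the density of $\Gamma-2V$,
$$\mathbb E^\circ\big[\ell^2\|E_{\rm init}\|_F^2\big]\le e\,(q+4)\,\omega^2\|A\|_F^2 .$$
By monotonicity of the error, the Cauchy–Schwarz inequality and (9),
$$\mathbb E\|X-X_*\|_F^2\le\mathbb E^\circ\big[\ell\,\|E_{\rm init}\|_F\|E_{\rm fin}\|_F\big]\le\sqrt{e\,q(q+4)}\;2^{-L/2}\omega^2\|A\|_F^2 .$$
Finally, $q\ge8$ and $\omega\|A\|_F\le\chi^2\|X_*\|_F$, which gives the error bound. The count of rows follows from $b\le\mathcal N$. $\square$

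For an inconsistent equation we first work in the dual space.

---

**Algorithm 3.** Extended method for an arbitrary equation $AX=B$

1. Apply Algorithm 2 to $A^TU=A^TB$.
2. Apply Algorithm 2 to $AX=U$ with the same $T$, $L$ and $\underline\sigma$, and output $X$.

---

With $Z=B-U$, the residual of the first equation is the dual-space residual $A^TZ$ used in [3].

**Corollary 1.** *Let $B$ be arbitrary, $T\ge152\,\mathcal N/b$ and $\eta\chi^2\le1$. The output of Algorithm 3 satisfies*
$$\mathbb E\|X-A^+B\|_F^2\le10\,\eta\chi^2\|A^+B\|_F^2 .$$
*With the smallest admissible $T$, it samples at most $306\,\mathcal NL$ rows and columns, after one computation of $A^TB$.*

*Proof.* The first equation is consistent, with minimum-norm solution $AX_*$, and $A^T$ has the same singular values as $A$. Theorem 1 gives
$$\mathbb E\|A^+U-X_*\|_F^2\le\sigma_r^{-2}\eta\|AX_*\|_F^2\le\eta\chi^2\|X_*\|_F^2 .$$
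In particular $\mathbb E\|A^+U\|_F^2\le4\|X_*\|_F^2$. The columns of $U$ lie in $R(A)$, so the second equation is consistent as well, and $\mathbb E\|X-A^+U\|_F^2\le4\eta\|X_*\|_F^2$. The mean-square error is at most twice the sum of these two error bounds, and $\chi\ge1$. $\square$

**Remark 1.** When residuals are too expensive to evaluate, one may sample with the fixed probabilities
$$\pi_i=\frac1{2m}+\frac{\|\tilde A_{i,:}\|_2^2}{2\|\tilde A\|_F^2},$$
and take $\nu_k=1$ and $G_k=b^{-1}\sum_j\tilde A_{i_j,:}^TR_{i_j,:}/\pi_{i_j}$. Then
$$\mathbb E_kG_k=HE_k,\qquad \mathbb E_k\|G_k\|_F^2\le2\Lambda\rho_k,\qquad \mathbb E_k\|G_k\|_{H^+}^2\le(1+2m/b)\rho_k .$$
A step of length $1/(2\Lambda)$ gives (5) with $2\Lambda$ in place of $\Lambda$, so (6) holds with the factor $4(1+m/b)$. The error bound of Theorem 1 follows with $175$ in place of $152$, and with $m+b$ in place of $r+b$ in $\mathcal N$. For $m=n$ this variant takes $O(Ln(nh+nq+q\mathcal N))$ flops. Residual-based sampling is what replaces $m$ by the rank and avoids computing the row norms of $\tilde A$.

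## 3 A lower bound for row-action methods

Let $\mathcal A(m,h,s,\kappa)$ be the set of $m\times m$ matrices with all singular values in $[1,m^3]$ and $\kappa_{h,s}\le\kappa$. A method is a *solver* for this class if
$$\mathbb E\|X-A^{-1}B\|_F^2\le\tfrac12\|A^{-1}B\|_F^2\qquad\text{for all }A\in\mathcal A(m,h,s,\kappa),\ B\in\mathbb R^{m\times p}.$$
A *measurement* is the evaluation of an arbitrary linear functional of $K=AA^T$. We prove the lower bound for solvers that make adaptive measurements and output $X=A^TW$. The next lemma shows that this is enough.

**Lemma 3.** *A row-action method of cost $Q$ can be simulated exactly with at most $4Q$ measurements.*

*Proof.* An inner product is one measurement. For a residual sample, split the row indices into two halves, and let $R_1,R_2$ be the corresponding parts of $R=C-KW$. For a Gaussian $\Gamma$, the number $\langle\Gamma,R_i\rangle$ takes one measurement and has law $N(0,\|R_i\|_F^2)$.

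The sum of the squares of two independent such numbers is exponential with mean $2\|R_i\|_F^2$. The sum for $R_1$ exceeds that for $R_2$ with probability
$$\frac{\|R_1\|_F^2}{\|R_1\|_F^2+\|R_2\|_F^2}.$$
Almost surely, both sums vanish only if $R=0$. Keep the half with the larger sum and repeat. After at most $\lceil\log_2m\rceil$ rounds, the remaining index has the required law. $\square$

We now define the hard matrices. Let $\mathcal W(a,c)$ be the Wishart law of $\Gamma\Gamma^T$ for a Gaussian $\Gamma\in\mathbb R^{a\times(a+c)}$. We use three standard facts.

* The density of $\mathcal W(a,c)$ is proportional to $(\det K)^{(c-1)/2}e^{-\operatorname{tr}K/2}$.
* Each diagonal entry of $K^{-1}$ is the reciprocal of a chi-square variable with $c+1$ degrees of freedom. So for $c\ge5$, $\operatorname{tr}K^{-1}$ has mean $a/(c-1)$, and its $L^2$ norm is at most $\sqrt2$ times its mean.
* A Gaussian $a\times a'$ matrix satisfies $\mathbb E\|\Gamma\|_2^2\le(\sqrt a+\sqrt{a'})^2+1$.

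Fix integers $u\ge0$, $\delta\ge5$ and $J\ge1$ such that
$$N:=m-u\ge m/2,\qquad d:=1+J(u+\delta-1)\le m .\tag{10}$$
Take independent $K_0\sim\mathcal W(N,d)$, Gaussian $Z_i\in\mathbb R^{u\times N}$, and $\Sigma_i\sim\mathcal W(u,\delta)$ for $i=1,\dots,J$. Define
$$A_i=\begin{pmatrix}K_0^{1/2}&0\\ Z_i&\Sigma_i^{1/2}\end{pmatrix},\qquad K_i=A_iA_i^T=\begin{pmatrix}K_0&K_0^{1/2}Z_i^T\\ Z_iK_0^{1/2}&Z_iZ_i^T+\Sigma_i\end{pmatrix}.$$
The tuple $\mathbf K=(K_1,\dots,K_J)$ lies in the vector space $\mathcal E$ of tuples of symmetric matrices with a common leading $N\times N$ block, and $\dim\mathcal E\ge m^2/8$. Its law is a Wishart law on a decomposable graph [18]. The value of $d$ is chosen so that no separate power of $\det K_0$ remains in the density.

**Lemma 4.** *The following hold, with an absolute constant $C_1$.*

1. *$\mathbf K$ has density $f\propto e^{-\psi(\mathbf K)}\prod_i(\det K_i)^{(\delta-1)/2}$ on the cone where all $K_i\succ0$. Here $\psi$ is half the sum of the diagonal entries, with those of $K_0$ counted once.*
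2. *$\mu:=\mathbb E\|A_i^{-1}\|_F^2=\dfrac{N+Ju}{J(\delta-1)}$, and $\mathbb E\|A_i^{-1}\|_F^4\le16\mu^2$.*
3. *$\mathbb E\,\tau_j(A_i^{-1})\le\delta\mu/j$ if $1\le j\le u$. The same holds if $u=0$, $J=1$ and $1\le j<m$.*
4. *$\mathbb E\max_i\|K_i\|_2\le C_1m$ and $\mathbb E[1/\sigma_{m-u}(A_i)]\le C_1\sqrt m/d$.*

*Proof.* (1) Given $K_0$, the block $Z_iK_0^{1/2}$ has density proportional to $(\det K_0)^{-u/2}e^{-\operatorname{tr}(Z_iZ_i^T)/2}$, and the corner block is a translate of $\Sigma_i$. The joint density is therefore proportional to
$$e^{-\psi}\,(\det K_0)^{(d-1-Ju)/2}\prod_i(\det\Sigma_i)^{(\delta-1)/2}.$$
Now use $d-1-Ju=J(\delta-1)$ and $\det K_i=\det K_0\det\Sigma_i$.

(2) Block inversion gives
$$\|A_i^{-1}\|_F^2=\operatorname{tr}K_0^{-1}+\operatorname{tr}\Sigma_i^{-1}+\|\Sigma_i^{-1/2}Z_iK_0^{-1/2}\|_F^2 .$$
The mean is $\frac N{d-1}+\frac u{\delta-1}\big(1+\frac N{d-1}\big)$, which simplifies to the stated value. Given $K_0$ and $\Sigma_i$, the last term is a nonnegative Gaussian quadratic form with mean $\operatorname{tr}\Sigma_i^{-1}\operatorname{tr}K_0^{-1}$. Its conditional second moment is at most three times the square of that mean. Hence each of the three terms has $L^2$ norm at most $2\sqrt3<4$ times its mean.

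(3) By interlacing, $\tau_j(A_i^{-1})$ is at most the trace of the inverse of the leading principal submatrix of $K_i$ of order $m-j$. For $j\le u$, this submatrix has the same form as $K_i$, with the same $K_0$ and with $(u-j,\delta+j)$ in place of $(u,\delta)$. The expected trace is
$$\frac N{d-1}+\frac{u-j}{\delta+j-1}\Big(1+\frac N{d-1}\Big)=\frac{N+J(u-j)}{J(\delta+j-1)}\le\frac{\delta\mu}j .$$
For $u=0$ and $J=1$, the submatrix has law $\mathcal W(m-j,\delta+j)$, and the same bound follows.

(4) We have $\|K_i\|_2\le\|K_0\|_2+\|Z_iZ_i^T+\Sigma_i\|_2$. The corner blocks are jointly distributed as the diagonal blocks of $\Gamma\Gamma^T$ for one Gaussian $\Gamma$ of size $Ju\times(m+\delta)$. All dimensions involved are at most $2m$, which gives the first bound. By interlacing, $\sigma_{m-u}(A_i)^2\ge\lambda_{\min}(K_0)$, and the second bound follows from the last part of Lemma 1. $\square$

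The next lemma shows that approximating all $J$ inverses takes order $m^2$ measurements. It extends the slice argument of [13] from one Wishart matrix to the tuple $\mathbf K$.

**Lemma 5.** *Suppose that a randomized algorithm adaptively evaluates at most $m^2/16$ linear functionals of $\mathbf K$ and outputs $W_1,\dots,W_J\in\mathbb R^{m\times m}$. Then*
$$\sum_{i=1}^J\mathbb E\|A_i^TW_i-A_i^{-1}\|_F^2\ge\frac{J\mu}{16C_1}.$$

*Proof.* Let $\mathcal F$ be generated by the random seed and all answers. Given the seed and the earlier answers, the next functional is fixed. By induction and Fubini's theorem, the law of $\mathbf K$ given $\mathcal F$ is therefore the normalized restriction of $f$ to an affine subspace $\mathcal S\subseteq\mathcal E$ with $\dim\mathcal S\ge m^2/16$. Put
$$\bar K_i=\mathbb E[K_i\mid\mathcal F],\qquad \Delta_i=\mathbb E[K_i^{-1}\mid\mathcal F]-\bar K_i^{-1}.$$
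Matrix inversion is operator convex, so $\Delta_i\succeq0$.

Extend $f$ by zero outside the cone. Since $(\delta-1)/2\ge2$, the extension is continuously differentiable, and both $f$ and $\nabla f$ decay exponentially. The vector field $(\mathbf K-\bar{\mathbf K})f$ is tangent to $\mathcal S$, so its divergence integrates to zero over $\mathcal S$. This reads
$$0=\dim\mathcal S+\frac{\delta-1}2\sum_i\mathbb E\big[\operatorname{tr}\big(K_i^{-1}(K_i-\bar K_i)\big)\,\big|\,\mathcal F\big]-\mathbb E\big[\psi(\mathbf K-\bar{\mathbf K})\,\big|\,\mathcal F\big].$$
The last term vanishes because $\psi$ is linear. We obtain the exact identity
$$\sum_{i=1}^J\operatorname{tr}(\bar K_i\Delta_i)=\frac{2\dim\mathcal S}{\delta-1}.\tag{11}$$

Let $\zeta=\mathbb E[\max_i\|K_i\|_2\mid\mathcal F]$. The left side of (11) is at most $\zeta\sum_i\operatorname{tr}\Delta_i$. By Jensen's inequality, Lemma 4 and $N+Ju\le2m$,
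$$\sum_i\mathbb E\operatorname{tr}\Delta_i\ge\frac{m^2}{8(\delta-1)\,\mathbb E\zeta}\ge\frac m{8C_1(\delta-1)}\ge\frac{J\mu}{16C_1}.$$
Finally, $W_i$ is $\mathcal F$-measurable, and completing the square gives
$$\mathbb E\big[\|A_i^TW_i-A_i^{-1}\|_F^2\,\big|\,\mathcal F\big]=\operatorname{tr}(W_i^T\bar K_iW_i)-2\operatorname{tr}W_i+\operatorname{tr}\mathbb E[K_i^{-1}\mid\mathcal F]\ge\operatorname{tr}\Delta_i .\qquad\square$$

On the other hand, each $A_i^{-1}$ is close to a matrix of rank $O(\delta)$. So a few calls to a solver are enough to approximate it.

**Lemma 6.** *There is an absolute constant $C_0\ge1$ with the following property. Assume (10), $u\le s$, $J\delta\le m/C_0$ and $\kappa\ge C_0m/d$. Assume also that either $u\ge C_0\delta$, or $u=0$ and $J=1$. If a solver for $\mathcal A(m,h,s,\kappa)$ makes at most $Q$ measurements, then*
$$Q\ge\frac{m^2}{C_0\,J\,\lceil\delta/p\rceil}.$$

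*Proof.* Fix $\theta\in(0,1)$ such that $1/\theta$ is an integer and $7\theta<1/(16C_1)$. Put
$$j=\delta/\theta^2,\qquad l=2j/\theta^2,\qquad \lambda=\lceil\log_2(5/\theta^2)\rceil .$$
We take $C_0$ large in terms of $\theta$. Then Lemma 4(3) applies and gives $\mathbb E\,\tau_j(A_i^{-1})\le\theta^2\mu$.

Call $A_i$ *good* if $mA_i\in\mathcal A(m,h,s,\kappa)$. Since $m\ge5C_0$, this holds whenever
$$\|A_i^{-1}\|_F\le m,\qquad \sigma_1(A_i)\le\sqrt{C_0m},\qquad 1/\sigma_{m-u}(A_i)\le\sqrt{C_0m}/d .$$
By Lemma 4, $\mu\le m$ and Markov's inequality, these conditions fail with total probability at most $1/m+C_1/C_0+C_1/\sqrt{C_0}$. This is at most $\theta^2$ for large $C_0$. The known factor $m$ is immaterial, so the solver applies to every good $A_i$. Any call that would exceed $Q$ measurements is stopped with output zero.

For each $i$, draw an independent Gaussian $B\in\mathbb R^{m\times l}$ and write $M=A_i^{-1}$. Apply the solver to $B$ in blocks of $p$ columns, padding with zeros if necessary. Use $\lambda$ rounds of iterative refinement, computing each residual exactly with $ml$ measurements. The result is $X=A_i^TY=MB+F$, and for good $A_i$,
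$$\mathbb E[\|F\|_F^2\mid A_i]\le2^{-\lambda}\,l\,\|M\|_F^2 .$$
With $l^2$ further measurements form $W_i=Y(Y^TK_iY)^+Y^T$. Then $A_i^TW_i=P_XM$, so the error in Lemma 5 is $e_i:=\|(I-P_X)M\|_F$. It is always at most $\|M\|_F$.

Let $V\in\mathbb R^{m\times j}$ contain the leading right singular vectors of $M$. The columns of $l^{-1}XB^TVV^T$ lie in $R(X)$, and hence
$$e_i\le\sqrt{\tau_j(M)}+\|M(I-l^{-1}BB^T)V\|_F+l^{-1}\|F\|_F\|B^TV\|_2 .$$
Condition on a good $A_i$. The second term has second moment
$$l^{-1}\big(j\|M\|_F^2+\|MV\|_F^2\big)\le\theta^2\|M\|_F^2 .$$
Since $\mathbb E\|B^TV\|_2^2\le5l$, the third term has mean at most $\sqrt{5\cdot2^{-\lambda}}\,\|M\|_F\le\theta\|M\|_F$. Using $e_i^2\le\|M\|_F\,e_i$, we get
$$\mathbb E[e_i^2\mid A_i]\le\|M\|_F\sqrt{\tau_j(M)}+2\theta\|M\|_F^2 .$$
By the Cauchy–Schwarz inequality, good matrices contribute at most $3\theta\mu$ to $\mathbb Ee_i^2$. By Lemma 4(2), the others contribute at most $4\theta\mu$. Therefore
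$$\sum_i\mathbb Ee_i^2\le7\theta J\mu<\frac{J\mu}{16C_1}.$$

Every measurement of a $K_i$ is a linear functional of $\mathbf K$. Lemma 5 now forces
$$J\big(\lambda\lceil l/p\rceil Q+\lambda ml+l^2\big)>m^2/16 .$$
For large $C_0$, the assumption $J\delta\le m/C_0$ gives $J(\lambda ml+l^2)\le m^2/32$. Also $\lceil l/p\rceil\le2\theta^{-4}\lceil\delta/p\rceil$. The claim follows once $C_0\ge64\lambda\theta^{-4}$. $\square$

**Theorem 2.** *There are absolute constants $c,C,m_0,\kappa_0>0$ with the following property. Let $m\ge m_0$, $\kappa\ge\kappa_0$, $p\ge1$ and $h+s<m$, and put*
$$\Phi=\min\{m^2,\ h^2+m\kappa(p+s)\}.$$
*Every row-action solver for $\mathcal A(m,h,s,\kappa)$ has worst-case cost at least $c\,\Phi$. There is one with cost at most $C\,\Phi\log^2m$. The lower bound also holds for solvers that make arbitrary adaptive linear measurements of $AA^T$.*

*Proof.* For the upper bound, $m^2$ inner products determine $AA^T$, and hence the exact solution. If $\Phi<m^2$, then $p<m$, and we use Algorithm 2 with $\underline\sigma=1$ and $T=\lceil152(m+b)\kappa/b\rceil$. Since $\chi\le m^{7/2}$, Theorem 1 gives $\eta\le1/2$ for some $L=O(\log m)$. By (2), the cost is $O(\Phi\log^2m)$.

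For the lower bound, by Lemma 3 it suffices to consider a solver that makes at most $Q$ measurements. We treat the three terms separately. The symbol $\gtrsim$ hides absolute constants.

*Right-hand sides.* Take $u=0$, $J=1$ and $\delta=d=\max\{5,\lceil C_0m/\kappa\rceil\}$. The hypotheses of Lemma 6 hold if $m_0$ and $\kappa_0$ are large. Since $\lceil\delta/p\rceil\le7+C_0m/(\kappa p)$,
$$Q\gtrsim\min\{m^2,m\kappa p\}.\tag{12}$$

*Small singular values.* We claim that
$$Q\gtrsim\min\{m^2,m\kappa s\}.\tag{13}$$
For $s<5C_0$ this follows from (12). Otherwise take
$$u=\min\{s,\lfloor m/4\rfloor\},\qquad \delta=5,\qquad J=\lceil C_0m/(\kappa u)\rceil .$$
For large $m_0$ and $\kappa_0$ we have $u\ge5C_0$, and
$$C_0m/\kappa\le d\le1+2u+2C_0m/\kappa\le m,\qquad J\delta\le5+m/\kappa\le m/C_0 .$$
Lemma 6 gives $Q\gtrsim m^2/J\gtrsim\min\{m^2,m\kappa u\}$. This implies (13) for either value of $u$.

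*Large singular values.* We claim that $Q\gtrsim h^2$. For $h<m_0$ this follows from (12). Otherwise let $A'\in\mathcal A(h,0,0,\max\{h,\kappa_0\})$. The matrix $\operatorname{diag}(A',I_{m-h})$ has $\sigma_{h+1}=\dots=\sigma_m=1$, so it lies in $\mathcal A(m,h,s,\kappa)$. A measurement for this matrix is a measurement for $A'$ plus a known constant. Padding the right-hand side with zero rows thus turns the solver into one for the smaller class. Applying (12) to that class gives $Q\gtrsim h^2$.

The three bounds together give $Q\gtrsim\Phi$. $\square$

**Remark 2.** A solver that uses $O(p)$ inner products and $O(1)$ residual samples per iteration needs $\Omega(\Phi/(p+\log m))$ iterations in the worst case. This includes the row iteration of MDREK on a consistent equation, with any momentum rule computable within that budget. The column iteration of [3] is a row-action method for $A^TU=A^TB$, so the theorem applies to it separately. An exact maximal residual or an exact residual norm is not a basic operation in Definition 1, and must be paid for with inner products.

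## 4 Examples

The following examples are consequences of the theorems, for fixed accuracy and $\underline\sigma=\sigma_r$ in Examples 1 and 2. We report no numerical experiments.

**Example 1** (Outliers at both ends). Let $\kappa_{h,s}\le2$, with arbitrary outliers. The scale $\|A\|_F^2/\sigma_r^2$ in [3] is at least $(\sigma_1/\sigma_r)^2$. Algorithm 3 samples $O(rL)$ rows and columns, and the outliers affect $L$ only logarithmically. If $p\ge Lt$, the auxiliary columns at most double the size of the iterate.

**Example 2** (Evenly spaced singular values). Let $\sigma_j=r+1-j$, a spectrum without gaps. Then $\|A\|_F^2/\sigma_r^2\ge r^3/3$, and the accelerated scale of [4, 5] is at least of order $r^2$. For large $r$ and $\log r\le p\le r$, take $h=0$ and $s=\lfloor p/\log r\rfloor$. Then $L=O(\log r)$, $q=O(p)$ and $\mathcal N\le6r^2/(s+1)$. Algorithm 3 samples $O(r^2p^{-1}\log^2r)$ rows and columns. This bound decreases as the number of right-hand sides grows.

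**Example 3** (The two ends are different). In Theorem 2 take $p=1$ and $\kappa=\kappa_0$. With $\lfloor\sqrt m\rfloor$ large outliers and no small ones, cost $O(m\log^2m)$ suffices. With $\lfloor\sqrt m\rfloor$ small outliers and no large ones, every row-action solver has worst-case cost $\Omega(m^{3/2})$.

## 5 Conclusion

We have constructed a residual-based extended Kaczmarz method with momentum whose number of sampled rows and columns depends only logarithmically on the $h$ largest and $s$ smallest singular values. It requires neither full rank nor consistency. On the classes $\mathcal A(m,h,s,\kappa)$ with $m$ and $\kappa$ large, the optimal inner-product cost of row-action methods is $\min\{m^2,h^2+m\kappa(p+s)\}$ up to a factor $O(\log^2m)$.

Three questions remain open: the exact logarithmic factors, a lower bound for methods that couple row and column information, and the behavior of Algorithm 2 in finite precision.
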